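# The Price of Stages in Bernoulli Rank-1 Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bernoulli rank-1 bandit, an item shown at a position is clicked with a probability that is the product of a row mean and a column mean. The algorithm Rank1ElimKL of Katariya et al. learns in stages, and its regret bound contains a factor $1/\mu$, where $\mu$ is the smaller of the average row mean and the average column mean. We determine how far any algorithm that works in stages can reduce this factor. The *price* of an algorithm is the largest ratio of its regret to that of a fully sequential agent that knows the instance up to relabeling. We consider $K\times K$ problems with constant gaps and ignore logarithmic factors. For $\mu\ge K^{-1/2}$, the optimal price of $B$ stages is $\mu^{-1/\lfloor B/2\rfloor}$ if the stage lengths may depend on the data, and $\mu^{-\sqrt{2/B}+O(1/B)}$ if they are fixed in advance. With no restriction on $\mu$, the two prices are $K^{1/B+O(1/B^2)}$ and $K^{1/\sqrt B+O(1/B)}$. Even stages that double in length have price $\exp(\Theta(\sqrt{\log(1/\mu)}))$. One algorithm, run with different schedules, attains all of these bounds.

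## 1 Introduction

Systems that learn from clicks are often updated in stages. A plan is deployed, clicks are logged, and the next plan is computed from the log. In the position-based model [Richardson et al., 2007], the click probabilities of item-position pairs form a rank-1 matrix, and the system looks for its largest entry.

Katariya et al. [2017b] studied this problem as a *Bernoulli rank-1 bandit*. Their algorithm, Rank1ElimKL, quadruples the number of samples of each remaining row and column from stage to stage. On a $K\times L$ matrix, its $n$-step regret is $O((K+L)(\mu\gamma\Delta)^{-1}\log n)$. Here $\Delta$ is the smallest gap, $\mu$ is the smaller of the average row and column means, $\gamma=\max\{\mu,1-p_{\max}\}$, and $p_{\max}$ is the largest row or column mean. They asked for the optimal dependence on $1/\mu$. Trinh et al. [2020] showed that $\mu$ disappears from the coefficient of $\log n$ as $n\to\infty$. Their algorithm updates after every step, and their bound has an unspecified additive term. So it does not tell us what a staged algorithm can achieve when $n$ is polynomial in $K$.

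The following example shows why stages matter. Let $K=L\ge\mu^{-2}$. One row and one column have mean $1/2$, a further $\lceil1/\mu\rceil$ rows have mean $1/4$, and all other rows and columns have mean $\mu$. Testing every row against random columns reveals the best row after about $K/\mu$ steps. There is a faster route. Testing about $K\mu$ rows, each about $1/\mu$ times, finds a row with mean $1/4$. This row reveals the best column in about $K$ steps, and that column reveals the best row in about $K$ more. Each search needs the outcome of the one before it. We call such an instance a *ladder*. An agent with fewer stages than the ladder has rungs must skip a rung, and this is expensive.

We make three contributions. First, we prove lower bounds for all $B$-stage algorithms, with adaptive and with fixed stage lengths. Second, we give an algorithm, Rank1Ladder, that matches them. The table shows the optimal ratio to the best sequential regret, up to logarithmic factors.

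| Stage lengths | $\mu\ge K^{-1/2}$ | No restriction on $\mu$ |
|---|---|---|
| $B$ stages, adaptive | $\mu^{-1/\lfloor B/2\rfloor}$ | $K^{1/B+O(1/B^2)}$ |
| $B$ stages, fixed | $\mu^{-\sqrt{2/B}+O(1/B)}$ | $K^{1/\sqrt B+O(1/B)}$ |
| Fixed, growing by a constant factor $q$ | $\exp\big(2\sqrt{\log q\,\log(1/\mu)}\big)$ | $\exp\big(\sqrt{2\log q\,\log K}\big)$ |

To first order, the exponent for fixed lengths is the square root of the exponent for adaptive lengths. Third, we show that the ratio of Rank1ElimKL is at least of order $1/\mu$, up to logarithmic factors. Two stages already achieve that ratio.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide a fixed power of $\log n$.

## 2 Setting

An instance is a pair $u,v\in[0,1]^K$. At step $t\in[n]$, the agent plays a row $i_t$ and a column $j_t$, and receives an independent Bernoulli reward $X_t$ with mean $u_{i_t}v_{j_t}$. A reward of $1$ is a *click*. Let $u^*,v^*$ be the largest entries of $u,v$, and let $\mu_u,\mu_v$ be their averages. The regret of algorithm $\mathcal A$ is
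$$R_{\mathcal A}(u,v)=\mathbb E\sum_{t=1}^n\big(u^*v^*-u_{i_t}v_{j_t}\big).$$

To isolate the role of $\mu$, we keep the gaps constant. The class $\mathcal C(\mu)$ contains the instances with $\mu_u,\mu_v\ge\mu$ in which one row exceeds all other rows by at least $1/4$, and one column exceeds all other columns by at least $1/4$. In this class $u^*,v^*\ge1/4$, every suboptimal row has mean at most $3u^*/4$, and every suboptimal step costs at least $1/16$. The averages are always at least $1/(4K)$, so $\mu=1/(4K)$ is no restriction. Throughout,
$$K\ge64,\qquad n\ge K^2,\qquad \tfrac1{4K}\le\mu\le\tfrac14,\qquad 2\le B\le\log^2n .$$

A *$B$-stage algorithm* divides the horizon into at most $B$ stages. At the start of a stage it chooses the length of the stage and all of its actions, using past rewards and its own randomness. Its schedule is *fixed* if the lengths are deterministic. Algorithms may know $K$, $n$ and $\mu$.

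Our benchmark is
$$R^*(u,v)=\inf_{\mathcal A}\ \max_{\sigma,\pi}\ R_{\mathcal A}(u\circ\sigma,v\circ\pi),$$
where $\sigma,\pi$ are permutations of $[K]$ and $\mathcal A$ ranges over all algorithms, with no limit on stages. The *price* of $\mathcal A$ is
$$\sup_{(u,v)\in\mathcal C(\mu)}R_{\mathcal A}(u,v)/R^*(u,v).$$
The price is at least $1$, because $\mathcal C(\mu)$ is closed under relabeling.

## 3 Rank1Ladder Algorithm

The algorithm keeps a *leader* $I$ among the rows and a leader $J$ among the columns. Initially each leader is *random*, which means that it is redrawn uniformly whenever it is played. A *test* plays one pair repeatedly. It is *conclusive* if it yields at least $w=\lceil1800\log n\rceil$ clicks. Let $\mathcal D$ consist of $K$ and the powers of two in $[K]$.

> **Algorithm 1 (Rank1Ladder).** In stage $\ell=1,2,\dots$, with integer budget $s=s_\ell$:
>
> 1. For each $d\in\mathcal D$, draw $d$ distinct rows uniformly, and test each with $J$ for $\lfloor s/d\rfloor$ steps. Test columns with $I$ in the same way.
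> 2. Test $(I,J)$ for $s$ steps. If this yields $Y$ clicks, set $\hat p=2\max\{Y,w\}/s$.
> 3. Let $\hat p_u$ be the largest click frequency in a conclusive row test, and let $\hat\imath$ be its row. If no row test is conclusive, set $\hat p_u=0$. Define $\hat p_v$ and $\hat\jmath$ likewise.
> 4. If $\min\{\hat p_u,\hat p_v\}\ge5wK/s$, *commit*: play $(\hat\imath,\hat\jmath)$ in all remaining steps.
> 5. If $\hat p_u>\hat p$, set $I\gets\hat\imath$. If $\hat p_v>\hat p$, set $J\gets\hat\jmath$.
> 6. Record the *gain* $g_\ell=\max\{1,\hat p_u/\hat p,\hat p_v/\hat p\}$.

We pad each exploring stage with arbitrary plays to exactly $(2|\mathcal D|+1)s_\ell$ steps, and we stop at the horizon. Deterministic budgets therefore give a fixed schedule.

Let $s_0=576wK$. The *adaptive schedule* with parameter $\lambda\ge1$ is
$$s_1=\lceil\lambda s_0\rceil,\qquad s_{\ell+1}=\big\lceil s_\ell\max\{1,\lambda/g_\ell\}\big\rceil. \tag{1}$$
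It keeps the budget unchanged while the leaders improve quickly, and raises it when they stall. The fixed schedules are given in Appendix A.

## 4 Analysis

We use two kinds of quantities. The first describes a single instance. Define the *tail masses*
$$m_u(a)=\frac1K\sum_{i:\,u_i>a}u_i,\qquad m_v(b)=\frac1K\sum_{j:\,v_j>b}v_j .$$
If random rows are played with a column of mean $b$, then rows with mean above $a$ are clicked at rate $b\,m_u(a)$. The *hardness* of the instance is the cost of its worst bottleneck,
$$H=\max\Big\{K,\ \sup_{a\in[4\mu_u,u^*),\ b\in[4\mu_v,v^*)}\frac1{\max\{b\,m_u(a),\,a\,m_v(b)\}}\Big\},$$
where an empty supremum is $0$. We have
$$\frac1{64\mu_u\mu_v}\le H\le\frac K\mu. \tag{2}$$
The upper bound holds because $m_u(a)\ge1/(4K)$ for $a<u^*$. For the lower bound, take $a=4\mu_u$ and $b=4\mu_v$. If this pair is not admissible, then one average is at least $1/16$, and so $1/(\mu_u\mu_v)\le64K$.

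The second kind describes the class. Let $M=\log\frac1{4\mu}\in[0,\log K]$ and
$$h(x)=\min\{2M-2x,\ \log K-x\},\qquad \Phi=2\int_0^Mh(x)\,dx=2M^2-(2M-\log K)_+^2 .$$
Note that $\Phi\ge M^2$. We will see that $h(x)$ is the logarithmic height of the tallest ladder with hardness about $Ke^x$. In both theorems, $k=\lfloor B/2\rfloor$ and $q\ge2$ is a constant integer.

**Theorem 1 (lower bounds).**

(a) *Every $B$-stage algorithm has price $\tilde\Omega\big(\min\{1/\mu,\sqrt K\}^{1/k}\big)$.*

(b) *Every $B$-stage algorithm with a fixed schedule has price $\tilde\Omega\big(\exp\frac{\sqrt\Phi}{\sqrt B+5}\big)$.*

(c) *If the schedule is fixed and every stage but the last is at least $q$ times as long as its predecessor, then the price is $\tilde\Omega\big(\exp\sqrt{2h(0)\log q}\big)$.*

**Theorem 2 (upper bounds).** *Rank1Ladder attains the following prices.*

(a) *With $B$ stages and schedule (1), $\tilde O(\mu^{-1/k})$. For $B\ge3$, also $\tilde O(K^{1/(B-2)})$.*

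(b) *With $B>25$ stages and a fixed schedule, $\tilde O\big(\exp\frac{\sqrt\Phi}{\sqrt B-5}\big)$.*

(c) *With stage lengths that grow by the factor $q$, $\tilde O\big(\exp\sqrt{2h(0)\log q}\big)$.*

The table in Section 1 follows. Indeed, $\Phi=2M^2$ and $h(0)=2M$ for $\mu\ge K^{-1/2}$, while $\Phi=\log^2K$ and $h(0)=\log K$ for $\mu=1/(4K)$. If $n$ and $1/\mu$ are positive powers of $K$, then a polylogarithmic price takes $\Theta(\log K/\log\log K)$ adaptive stages, but $\Theta((\log K/\log\log K)^2)$ fixed stages.

The hard instance in Theorem 1(a) does not depend on the algorithm, so knowing it up to relabeling does not help. Our hard instances have $p_{\max}=1/2$, so both $\gamma$ and $\Delta$ are constant on them.

The proof of Theorem 1 uses three lemmas. The first limits how far an agent can climb in each stage. *Average regret* means regret averaged over uniform independent permutations $\sigma,\pi$.

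**Lemma 1.** *Let $(u,v)\in\mathcal C(\mu)$, and take thresholds*
$$4\mu_u\le a_0\le\dots\le a_r<u^*,\qquad 4\mu_v\le b_0\le\dots\le b_{r-1}<v^*.$$
*Suppose that an algorithm plays $N\le K^2/8$ steps in at most $r+1$ stages, and that each stage $\ell\le r$ has at most $\tau_\ell$ steps. If*
$$\varepsilon:=\sum_{\ell=1}^{r}\tau_\ell\,b_{\ell-1}\,m_u(a_\ell)+\sum_{\ell=1}^{r-1}\tau_\ell\,a_{\ell-1}\,m_v(b_\ell)\le\frac1{600},$$
*then its average regret in these steps is at least $N/32$.*

**Lemma 2.** *On $\mathcal C(\mu)$, we have $R^*(u,v)=\Omega(H)$ and $R^*(u,v)=\tilde O(H)$.*

Both are proved in Appendix B. The third lemma builds a ladder whose rungs are spaced so that each stage of a given schedule climbs at most one of them. Let $K_0=K/(900B^2)$.

**Lemma 3.** *Let $x\in[0,M]$, $r\in[B]$ and $1\le g_1\le\dots\le g_r$, with*
$$g_r\,g_{r-2}\,g_{r-4}\cdots\le\frac{e^{h(x)/2}}{10\sqrt B}. \tag{3}$$
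*Then some instance in $\mathcal C(\mu)$ has $H\le8Ke^x$ and the following property. Any algorithm that plays $N\le K^2/8$ steps in at most $r+1$ stages, with at most $\tau_\ell=g_\ell K_0e^x$ steps in each stage $\ell\le r$, has average regret at least $N/32$.*

*Proof.* Let $T=4Ke^x$ and $\theta=\max\{8\mu,\sqrt{24B/T}\}$. Then
$$\frac K{T\theta}=\min\Big\{\frac{e^{M-x}}8,\ \frac{\sqrt{Ke^{-x}}}{4\sqrt{6B}}\Big\}\ge\frac{e^{h(x)/2}}{10\sqrt B}.$$
Increasing $g_r$ only strengthens the conclusion, so we increase it until $\theta g_rg_{r-2}\cdots=K/T$. Put $c_{-1}=c_0=\theta$ and $c_\ell=g_\ell c_{\ell-2}$. This sequence is nondecreasing because $(g_\ell)$ is, and $c_r=K/T\le1/4$.

**The instance.** The *side* of index $\ell$ is the columns if $r-\ell$ is even, and the rows otherwise. For $\ell\in[r]$, rung $\ell$ consists of $\lceil K/(Tc_{\ell-1}c_\ell)\rceil$ entries with mean $c_\ell$ on that side. One row and one column have mean $1/2$. All remaining rows and columns have mean $\theta/8$.

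The number inside the ceiling is at least $1$. Hence rung $\ell$ has at most $2K/(T\theta^2)\le K/(12B)$ entries, so the rungs fit. Its contribution to the average of its side lies between $1/(Tc_{\ell-1})$ and $2/(Tc_{\ell-1})$. The best entry contributes $1/(2K)=1/(2Tc_r)$. Therefore both averages lie between $\theta/8\ge\mu$ and $\theta/8+3B/(T\theta)\le\theta/4$, and the instance is in $\mathcal C(\mu)$. For $-1\le\ell<r$, the tail mass $m$ on the side of $\ell$ satisfies
$$m(c_\ell)\le\frac{3B}{Tc_{\ell+1}}. \tag{4}$$

**Hardness.** Take admissible $a,b$ in the definition of $H$. Both are at least $\theta/2$. Let $\ell$ be the first rung whose mean exceeds the threshold on its side. The tail mass on that side is at least $1/(Tc_{\ell-1})$, and the threshold on the other side is at least $c_{\ell-1}/2$. Their product is at least $1/(2T)$. If there is no such rung, then $b\ge c_r$ and $b\,m_u(a)\ge c_r/(2K)=1/(2T)$. Thus $H\le2T$.

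**Regret.** Apply Lemma 1 with the following thresholds. After stage $\ell$, the side of $\ell$ has threshold $c_\ell$ and the other side has threshold $c_{\ell-1}$. All thresholds lie in $[\theta,1/4]$, so they are admissible. By (4), the two terms of $\varepsilon$ for stage $\ell$ are at most
$$\tau_\ell\,c_{\ell-2}\frac{3B}{Tc_\ell}=\frac{3B\tau_\ell}{Tg_\ell}
\qquad\text{and}\qquad
\tau_\ell\,c_{\ell-1}\frac{3B}{Tc_{\ell+1}}=\frac{3B\tau_\ell}{Tg_{\ell+1}} .$$
The second term is absent for $\ell=r$, because rung $r$ consists of columns. Since $\tau_\ell=g_\ell T/(3600B^2)$, each term is at most $1/(1200B)$. There are at most $2B$ terms, so $\varepsilon\le1/600$. ∎

*Proof of Theorem 1.* Every price is at least $1$, so we may disregard cases in which the claimed bound is at most a fixed power of $B$.

**(a)** Let $x=0$ and $r=B-1$. The product in (3) then has $k$ factors. Set every $g_\ell$ equal to
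$$g=\Big(\frac{e^{h(0)/2}}{10\sqrt B}\Big)^{1/k},\qquad\text{where } e^{h(0)/2}=\min\Big\{\frac1{4\mu},\sqrt K\Big\}.$$
We may assume $g\ge900B^2$. Stop the algorithm after $N=\lfloor gK_0\rfloor\le K^2/8$ steps. Every stage now has at most $gK_0$ steps. By Lemma 3, the regret is at least $N/32$ on some relabeling of the ladder. By Lemma 2, $R^*=\tilde O(K)$ on that instance. The price is therefore $\tilde\Omega(g)$.

**A criterion for fixed schedules.** Suppose that stage $\ell$ ends at step $K_0e^{z_\ell}$. For $y>0$, define
$$S(x)=\sum_\ell(z_\ell-x)\,\mathbb 1\{x\le z_\ell\le x+y\}. \tag{5}$$
We claim that the price is $\tilde\Omega(e^y)$ whenever
$$S(x)\le h(x)-3y\quad\text{for some }x\in[0,M]. \tag{6}$$

We may assume $e^y\ge900B^2$. Condition (6) gives $x+y\le M$, so $N=\lfloor K_0e^{x+y}\rfloor\le K^2/8$. Let $r$ be the number of stages with $z_\ell\le x+y$, and put $g_\ell=\exp((z_\ell-x)_+)$. If $r=0$, insert an empty first stage and take $r=g_1=1$. The first $N$ steps lie in $r+1$ stages, and each stage $\ell\le r$ has at most $g_\ell K_0e^x$ steps. Since the $g_\ell$ are nondecreasing,
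$$\log(g_rg_{r-2}\cdots)\le\frac{S(x)+\log g_r}2\le\frac{h(x)}2-y .$$
So (3) holds. Lemmas 2 and 3 give an instance with regret at least $N/32$ and $R^*=\tilde O(Ke^x)$. This proves the claim.

**(b)** We may assume $M>0$. Each stage contributes at most $y^2/2$ to the integral of $S$. Hence
$$\int_0^MS(x)\,dx\le\frac{By^2}2,\qquad \int_0^M\big(h(x)-3y\big)\,dx\ge\frac\Phi2-3y\sqrt\Phi .$$
So (6) holds if $By^2+6y\sqrt\Phi\le\Phi$. This is true for $y=\sqrt\Phi/(\sqrt B+5)$ and $B\ge2$.

**(c)** There are at most $2+\log_2n$ stages, so the criterion applies with $B=\lfloor\log^2n\rfloor$. The last stage has $z_\ell>M$, and the other $z_\ell$ are at least $\log q$ apart. Thus $S(0)\le y+y^2/(2\log q)$ for $y\le M$. Take $y=\sqrt{2h(0)\log q}-4\log q$, which we may assume is positive. Then $y^2/(2\log q)+4y\le h(0)$. In particular $y\le M$, and (6) holds at $x=0$. ∎

*Proof sketch of Theorem 2.* Up to logarithmic factors, a stage with budget $s$ either commits or multiplies the mean of one leader by $s/H$. Rule (1) therefore never raises the budget much above $\lambda H$. For a fixed schedule with log-budgets $z_\ell$, the logarithms of these gains add up to the same function $S$ as in (5). The schedule has price $\tilde O(e^y)$ if $S(x)\ge h(x)+2y$ for all relevant $x$, which is nearly the negation of (6). Placing the $z_\ell$ with density about $2h(x)/y^2$ achieves this with about $\Phi/y^2$ stages. Appendix A gives the complete proof.

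## 5 Examples

We work out two instances in place of experiments.

### 5.1 Rank1ElimKL on a short ladder

Take the instance of Section 1 with $K^{-1/2}\le\mu\le1/100$. Both averages lie in $[\mu,2\mu]$. For admissible $a,b$, we have $b\,m_u(a)\ge1/K$ if $a<1/4$, and $a\,m_v(b)\ge1/(8K)$ otherwise. So $H\le8K$ and $R^*=\tilde O(K)$.

The stages of Rank1ElimKL get shorter when it eliminates, so Theorem 1(c) does not apply to it directly. A direct argument gives a stronger bound. After $n_\ell\ge16\log n$ samples, each of its KL upper confidence bounds is at least $1-e^{-(\log n)/n_\ell}\ge(\log n)/(2n_\ell)$. Each lower confidence bound is at most the empirical mean. Hence nothing is eliminated until some row or column has collected $\frac12\log n$ clicks in its own exploration.

Until then, each sweep of $2K$ steps gives each row and column such a click with probability at most $\mu$. By the Chernoff bound, the probability that any of them collects $\frac12\log n$ clicks in $\lfloor(\log n)/(100\mu)\rfloor$ sweeps is at most $2K(e/50)^{(\log n)/2}\le1/2$. All but two steps of each sweep are suboptimal. So the regret of Rank1ElimKL is $\Omega(K/\mu)$, and its price is $\tilde\Omega(1/\mu)$.

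### 5.2 A power law

Ladders also occur without being planted. Let $u_1=v_1=1/2$ and $u_i=v_i=1/(4\sqrt i)$ for $i\ge2$. The averages lie between $1/(4\sqrt K)$ and $1/(2\sqrt K)$, so the bound of Katariya et al. [2017b] is $\tilde O(K^{3/2})$. For admissible $a$, at least $1/(32a^2)$ rows exceed $a$. Hence $m_u(a)\ge1/(32Ka)$ and $H\le32K$. The optimal sequential regret is $\tilde\Theta(K)$.

We also have $m_u(a)\le1/(4Ka)$ for $a\le1/4$. Let $\lambda^{B-1}=\sqrt K/8$. Apply Lemma 1 with $r=B-1$, $a_\ell=b_\ell=2\lambda^\ell/\sqrt K$ and $\tau_\ell=N=\lfloor K\lambda/(300B)\rfloor$. It shows that every $B$-stage algorithm has average regret $\tilde\Omega(K^{1+1/(2B-2)})$.

## 6 Related Work

The rank-1 bandit and its staged elimination algorithms are due to Katariya et al. [2017a; 2017b], whose work is the closest to ours. Rank1Ladder uses their idea of comparing all rows against a common column distribution. It also uses their observation that rare clicks call for variance-sensitive confidence bounds. Zimmert and Seldin [2018] studied a more general factored model, in which the rank-1 gaps are scaled by the smallest mean on the other side. Trinh et al. [2020] obtained the optimal asymptotic regret by exploring the row and column of a leader. Their algorithm begins by playing every entry once. These papers give no lower bound in terms of $\mu$ or the number of stages.

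Perchet et al. [2016] and Gao et al. [2019] studied unstructured bandits in batches. Gao et al. showed that adaptive batch sizes improve the minimax and gap-dependent rates by at most factors polynomial in $B$ and logarithmic in the problem size. Ma et al. [2026] reached a similar conclusion for kernelized bandits. Lyu and Huang [2026] separated fixed from adaptive batches in Lipschitz bandits, for an agent with one bit of memory. Round-dependent bounds for best-arm identification [Tao et al., 2019] arise from gaps at many scales. Our bounds need neither small gaps nor limited memory. With constant gaps, two fixed stages solve an unstructured problem up to a logarithmic factor.

Several of our tools have precedents. Simchowitz et al. [2017] proved lower bounds over the relabelings of one instance by swapping arms. Our price is analogous to the regret inflation of Jiang and Ma [2025]. Testing random subsets of all dyadic sizes follows Katz-Samuels and Jamieson [2020]. Rajaraman et al. [2023] analyzed ridge bandits, where the speed of learning likewise depends on the progress already made.

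## 7 Conclusions

We showed that with $B$ stages the factor $1/\mu$ paid by Rank1ElimKL can be reduced to $\mu^{-1/\lfloor B/2\rfloor}$. For $\mu\ge K^{-1/2}$ it cannot be reduced further. For large $B$, reaching this value requires stage lengths that react to the data, since the best fixed schedule has exponent about $\sqrt{2/B}$.

Our upper bounds assume square matrices and constant gaps, and all bounds ignore logarithmic factors. The exponent for fixed schedules is determined only up to $O(1/B)$. The adaptive exponent for $\mu<K^{-1/2}$ is determined only up to $O(1/B^2)$. We did not treat schedules that are random but independent of the data as a separate class.

## Appendix A. Proof of Theorem 2

We show that the regret is at most $H$ times the stated bound. The theorem then follows from $R^*=\Omega(H)$. Let
$$Q=24wK,\qquad \Gamma=512w^2(1+\log K),$$
so that $s_0=24Q=Q^2/(wK)\le\Gamma H$.

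We work on the event of Lemma 5, whose complement adds at most $1$ to the regret. On this event a commitment is correct. The regret is then at most the total length of the exploring stages, which is $\tilde O(\max_\ell s_\ell)$ with the maximum taken over those stages.

In this appendix, $a_\ell$ and $b_\ell$ denote the means of the leaders at the start of stage $\ell$. Define
$$W_\ell=s_\ell\max\{s_\ell a_\ell b_\ell,\ w\}.$$
We use three facts.

- **(W1)** If $s_\ell\ge s_0e^x$, then $W_\ell\ge Q^2\max\{e^{2x-2M},e^x/K\}=Q^2e^{-h(x)}$. This holds because $a_\ell,b_\ell\ge\mu=e^{-M}/4$.
- **(W2)** If stage $\ell$ does not commit, then $W_{\ell+1}\ge(s_{\ell+1}/s_\ell)\,g_\ell W_\ell$. For $g_\ell=1$ this follows from monotonicity. For $g_\ell>1$, Lemma 5(i) gives $s_\ell a_{\ell+1}b_{\ell+1}\ge g_\ell\max\{s_\ell a_\ell b_\ell,w\}$.
- **(W3)** If $W_\ell\ge Q^2$, then the algorithm commits by the end of stage $\ell+1$. Indeed, either $s_\ell^2a_\ell b_\ell\ge Q^2$ or $s_\ell\ge24KQ$. Both imply $s_\ell\max\{a_\ell,b_\ell\}\ge Q$, and Lemma 5(ii) applies.

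**(a)** If stage $\ell$ does not commit, Lemma 5(iii) gives $s_{\ell+1}\le\max\{s_\ell,\lceil\lambda\Gamma H\rceil\}$. So all budgets are at most $\lceil\lambda\Gamma H\rceil$, and the regret is $\tilde O(\lambda H)$ once the number of stages is bounded. Rule (1) also ensures $(s_{\ell+1}/s_\ell)g_\ell\ge\lambda$.

First let $\lambda=e^{M/k}$. The quantities $s_\ell a_\ell$ and $s_\ell b_\ell$ are nondecreasing, and both are at least $Q\lambda^{1-k}$ for $\ell=1$. By Lemma 5(i), each stage that does not commit multiplies one of them by at least $\lambda$. If $k=1$, then stage $1$ commits by Lemma 5(ii). If $k\ge2$, then after $2k-3$ stages without commitment one of the two quantities has been multiplied $k-1$ times, and so is at least $Q$. The algorithm then commits by the end of stage $2k-1$. Including the final stage, it uses at most $2k\le B$ stages.

Next let $\lambda=K^{1/(B-2)}$. Then $W_1\ge\lambda Q^2/K$. Unless the algorithm has already committed, (W2) gives $W_{B-2}\ge Q^2$. By (W3), it commits by the end of stage $B-1$.

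**A criterion for fixed schedules.** Let $s_\ell=\lceil s_0e^{z_\ell}\rceil$ with $0\le z_1\le z_2\le\cdots$, and define $S$ by (5). Put $x=\log(\Gamma H/s_0)\ge0$. By Lemma 5(ii), any stage with $z_\ell\ge M$ commits. We claim that if
$$x+y\le M\quad\text{and}\quad S(x)\ge h(x)+2y, \tag{7}$$
then the algorithm commits in a stage with $z_\ell\le x+y$. Its regret is then $\tilde O(e^yH)$.

Let $f,\dots,r$ be the stages with $z_\ell\in[x,x+y]$. There are at least two, since $S(x)\ge2y$. Suppose that no stage up to $r$ commits. By Lemma 5(iii), $g_\ell\ge e^{z_\ell-x}$ in these stages. Then (W1) and (W2) give
$$W_{r-1}\ge W_f\prod_{\ell=f}^{r-2}g_\ell\ge Q^2e^{-h(x)+S(x)-2y}\ge Q^2 .$$
This contradicts (W3) and proves the claim. To verify (7), we use
$$S(x)=\int_x^{x+y}\#\{\ell:z\le z_\ell\le x+y\}\,dz. \tag{8}$$

**(b)** If $M=0$, one exploring stage suffices. Otherwise let $y=\sqrt\Phi/(\sqrt B-5)$ and $\psi(z)=2(h(z)+5y)/y^2$. Take as the $z_\ell$ the point $M$ and all points $z\in[0,M]$ at which $\int_0^z\psi$ is a positive integer. Including the final stage, the number of stages is at most
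$$\Phi/y^2+10M/y+2\le(\sqrt\Phi/y+5)^2=B .$$

If $x+y>M$, then every exploring stage has $z_\ell\le x+y$, and we are done. Otherwise, since $h$ is $2$-Lipschitz, $\psi\ge2(h(x)+3y)/y^2$ on $[x,x+y]$. The count in (8) is at least $\int_z^{x+y}\psi-1$. Hence $S(x)\ge h(x)+3y-y$, which is (7).

**(c)** Let $z_\ell=(\ell-1)\log q$ and $y=\sqrt{2h(0)\log q}+6\log q$. If $x+y>M$, then the algorithm commits in a stage with $z_\ell\le x+y+\log q$. Otherwise (8) gives $S(x)\ge y^2/(2\log q)-y\ge h(0)+2y$, so (7) holds. In both cases the regret is $\tilde O(e^yH)$. ∎

## Appendix B. Technical Lemmas

For the lower bounds, fix the internal randomness of the algorithm and draw $\sigma,\pi$ uniformly and independently. Let $U_t=u_{\sigma(i_t)}$ and $V_t=v_{\pi(j_t)}$. Given a history, call the labeling $(\sigma,\pi)$ *row-light* if $\sum_t(X_t+V_t)\le K/8$, and *column-light* if $\sum_t(X_t+U_t)\le K/8$. The sums run over the steps of the history.

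**Lemma 4.** *Fix a history $\mathcal F$ of at most $K^2/8$ steps. If row $i$ has no click in $\mathcal F$ and $u_{i_0}>4\mu_u$, then*
$$\mathbb P\big(\sigma(i)=i_0,\ \text{row-light}\mid\mathcal F\big)\le4/K .$$
*The symmetric bound holds for a column $j$ with no click and $v_{j_0}>4\mu_v$. Under both sets of assumptions,*
$$\mathbb P\big(\sigma(i)=i_0,\ \pi(j)=j_0,\ \text{row-light and column-light}\mid\mathcal F\big)\le32/K^2 .$$

*Proof.* The posterior probability of a labeling is proportional to its weight $\prod_t(U_tV_t)^{X_t}(1-U_tV_t)^{1-X_t}$. Call row $i'$ *free* if it has no click, $u_{\sigma(i')}\le4\mu_u$, and $\sum_{t:i_t=i'}V_t\le1/2$. At most $K/4$ rows violate the second condition. In a row-light labeling, at most $K/4$ rows violate the first or the third. So at least $K/2$ rows are free.

Take a labeling in the first event, and swap $\sigma(i)$ with $\sigma(i')$ for a free row $i'$. Row $i$ has no click and its mean decreases, so its factors do not decrease. The new factors of row $i'$ have product at least $1-\sum_{t:i_t=i'}V_t\ge1/2$. Thus the new weight is at least half of the old one. The new labeling determines $i'$, as the row mapped to $i_0$, and hence determines the old labeling. Summing over labelings and free rows shows that $\frac K2\cdot\frac12$ times the probability of the event is at most $1$.

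For the joint bound, define free columns symmetrically. At least $K^2/4-K^2/8=K^2/8$ pairs $(i',j')$ of a free row and a free column were never played together. For such a pair, make both swaps. A step in row $i'$ does not use column $j'$, so the mean of its column does not increase. The new factors of row $i'$ again have product at least $1/2$, and the same holds for column $j'$. All other factors stay the same or increase. The map is injective as before, so $\frac{K^2}8\cdot\frac14$ times the probability of the event is at most $1$. ∎

*Proof of Lemma 1.* Treat missing stages as empty. Let $\mathcal U_\ell$ be the event that, after stage $\ell$, the labeling is row-light and no row with mean above $a_\ell$ has been clicked. For $\ell<r$, define $\mathcal V_\ell$ in the same way for columns, and let $\mathcal G_\ell=\bigcap_{\ell'\le\ell}(\mathcal U_{\ell'}\cap\mathcal V_{\ell'})$. The event $\mathcal G_0$ always holds.

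Condition on the history $\mathcal F$ before stage $\ell\le r$. This determines the actions of the stage. On $\mathcal G_{\ell-1}$, rows above $a_{\ell-1}$ and columns above $b_{\ell-1}$ have no click, so Lemma 4 applies to them. Also $m_v(b_{\ell-1})\le\mu_v\le b_{\ell-1}/4$. For a step $t$ of the stage, we split according to whether $V_t\le b_{\ell-1}$ and obtain
$$\mathbb E[\mathbb 1_{\mathcal G_{\ell-1}}V_t\mid\mathcal F]\le b_{\ell-1}+4m_v(b_{\ell-1})\le2b_{\ell-1},$$
$$\mathbb E[\mathbb 1_{\mathcal G_{\ell-1}}U_tV_t\mathbb 1\{U_t>a_\ell\}\mid\mathcal F]\le4b_{\ell-1}m_u(a_\ell)+32m_u(a_\ell)m_v(b_{\ell-1})\le12b_{\ell-1}m_u(a_\ell).$$
Define
$$Z=\sum_{\ell=1}^r\mathbb 1_{\mathcal G_{\ell-1}}\sum_{t\in\text{stage }\ell}\Big(X_t\mathbb 1\{U_t>a_\ell\}+\frac8K(X_t+V_t)\Big).$$
If $\mathcal G_{\ell-1}$ holds and $\mathcal U_\ell$ fails for some $\ell\le r$, then $Z\ge1$. Given $\mathcal F$ and the labeling, $X_t$ has mean $U_tV_t\le V_t$. Since $m_u(a_\ell)\ge1/(4K)$,
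$$\mathbb EZ\le\sum_{\ell=1}^r\tau_\ell b_{\ell-1}\Big(12m_u(a_\ell)+\frac{32}K\Big)\le140\sum_{\ell=1}^r\tau_\ell b_{\ell-1}m_u(a_\ell).$$
The same argument applies to the columns in stages $\ell<r$. By Markov's inequality, $\mathcal U_0,\dots,\mathcal U_r$ all hold with probability at least $1-140\varepsilon\ge3/4$.

Now fix $t\le N$. The history before stage $\ell$ determines whether $t$ lies in that stage, and if so it determines $i_t$. On $\mathcal U_{\ell-1}$ the best row has no click. Apply Lemma 4 and sum over the disjoint events that $t$ lies in stage $\ell$. The probability that $i_t$ is the best row and $\mathcal U_0,\dots,\mathcal U_r$ all hold is at most $4/K\le1/4$. Hence step $t$ is suboptimal with probability at least $1/2$, and its expected regret is at least $1/32$. ∎

*Proof of Lemma 2.* Under a uniform relabeling, the best row is uniform among the unplayed rows until it is played. So the first $\lfloor K/2\rfloor$ steps miss it with probability at least $1/2$, and $R^*=\Omega(K)$.

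Next take admissible $a,b$, and let $T=1/\max\{b\,m_u(a),a\,m_v(b)\}$. By (2), $T\le4K^2$. View the first $N=\lfloor T/1200\rfloor$ steps as stages of length one, and apply Lemma 1 with constant thresholds $a,b$. Here $\varepsilon\le2N/T\le1/600$, so $R^*\ge N/32$. The two bounds together give $R^*=\Omega(H)$.

For the upper bound, use the regret bound of Appendix A(a) with $B=\lceil\log K\rceil+2$ and $\lambda=K^{1/(B-2)}\le e$. That bound is $\tilde O(H)$, and its proof does not use the present lemma. ∎

**Lemma 5.** *Run Rank1Ladder on an instance in $\mathcal C(\mu)$ with nondecreasing budgets that are at least $s_0$, and let $Q,\Gamma$ be as in Appendix A. With probability at least $1-1/n$, the following holds in every completed exploring stage. Let $s$ be its budget and $g$ its gain, and let $a,b$ and $a',b'$ be the means of the leaders before and after it.*

(i) *We have $a'\ge a$ and $b'\ge b$. If $g>1$, then $\max\{a'b,ab'\}\ge g\max\{ab,w/s\}$.*

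(ii) *Any commitment is to the optimal pair. If $s\min\{a,b\}\ge Q$, then this stage commits. If $s\max\{a,b\}\ge Q$, then this stage or the next one commits.*

(iii) *If the stage does not commit, then $g\ge s/(\Gamma H)$.*

*Proof.* **The good event.** Given the past and the sampled sets, the number of clicks $Y$ in a test is binomial. Let $\bar Y$ be its mean. Call the test *accurate* if $\max\{Y,\bar Y\}\ge w$ implies $0.9\bar Y\le Y\le1.1\bar Y$. By the Chernoff bounds, accuracy fails with probability at most $2e^{-w/600}$ if $\bar Y\ge w/2$, and at most $e^{-w/6}$ otherwise. Both are at most $2n^{-3}$, and there are at most $n$ tests.

For $z\in[K]$, let $d(z)$ be the smallest element of $\mathcal D$ that is at least $\min\{K,wK/z\}$. Then $d(z)\le2wK/z$. The sample of $d(z)$ rows misses the best $z$ rows with probability at most $e^{-w}$, and the same holds for columns.

By a union bound, with probability at least $1-1/n$ all tests are accurate and no such miss occurs. We work on this event. On it, any test with $\bar Y\ge2w$ is conclusive. Moreover, with $P=\max\{ab,w/s\}$,
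$$1.8P\le\hat p\le2.2P. \tag{9}$$
We also use $\lfloor s/d\rfloor\ge s/(2d)$, which holds because $s\ge K$.

**(i)** If $I$ is replaced, then $\hat p_u>\hat p$ and $1.1a'b\ge\hat p_u\ge1.8(\hat p_u/\hat p)P$. The same holds for $J$, and both claims follow. In particular, $a\ge\mu_u$ and $b\ge\mu_v$ in every stage.

**(ii)** Suppose that $\hat p_u\ge5wK/s$. Then $u^*b\ge4wK/s$, so the test of the best row with $d=K$ is conclusive. Hence $1.1u_{\hat\imath}\ge0.9u^*$. Suboptimal rows have mean at most $3u^*/4$, so $\hat\imath$ is the best row. The same holds for columns, and so commitments are correct.

Suppose that $sb\ge Q$. The test of the best row with $d=K$ has $\bar Y\ge3w$, so $\hat p_u\ge0.225b\ge5wK/s$. Together with the symmetric statement, this proves the second claim.

Suppose that $sb\ge Q$ and the stage does not commit. Then either $I$ becomes the best row, or
$$0.225b\le\hat p_u\le\hat p\le2.2\max\{ab,\ b/(24K)\}.$$
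In both cases $a'\ge1/10$. The next budget $s'$ is at least $s\ge24Q$, so $s'\min\{a',b'\}\ge Q$ and the next stage commits. The case $sa\ge Q$ is symmetric.

**(iii)** If $sab<w$, then (2) gives $s<64wH\le\Gamma H$, and the claim is trivial. So assume $P=ab$, and put $\alpha=4ga$ and $\beta=4gb$. By (9), $\hat p_u\le g\hat p\le2.2gab$. A conclusive test of a row with mean above $\alpha$ would have click frequency above $3.6gab$. So no such test exists.

Let $u_{(z)}$ be the $z$-th largest row mean, and suppose that $u_{(z)}>\alpha$. One of the best $z$ rows was tested for $\lfloor s/d(z)\rfloor$ steps, and its test was not conclusive. Therefore
$$s\,b\,u_{(z)}\le4w\,d(z)\le8w^2K/z .$$
Summing over such $z$, and arguing in the same way for columns, gives
$$s\,b\,m_u(\alpha)\le\Gamma/64,\qquad s\,a\,m_v(\beta)\le\Gamma/64. \tag{10}$$

Since the stage does not commit, (ii) and symmetry let us assume $sb<Q$. There are three cases.

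- If $\beta\ge v^*$, then $g\ge1/(16b)\ge s/(16Q)\ge s/(\Gamma K)$.
- If $\beta<v^*$ and $\alpha\ge u^*$, then $m_v(\beta)\ge1/(4K)$, so (10) gives $sa\le\Gamma K/16$. Hence $g\ge1/(16a)\ge s/(\Gamma K)$.
- If $\beta<v^*$ and $\alpha<u^*$, then $(\alpha,\beta)$ is admissible in the definition of $H$. By (10), $1/H\le\max\{\beta\,m_u(\alpha),\alpha\,m_v(\beta)\}\le g\Gamma/(16s)$.

Since $H\ge K$, each case gives $g\ge s/(\Gamma H)$. ∎
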